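# A MARTINGALE PROOF OF THE LIMIT THEOREM FOR THE PLUG-IN BANDWIDTH WITH TRUNCATED AND CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Sánchez-Sellero, González-Manteiga and Cao that their plug-in bandwidth for left truncated and right censored data is asymptotically normal around the MISE bandwidth, with relative error of order $n^{-5/14}$. An exact martingale identity replaces the almost sure representation of the product-limit estimator and the theory of degenerate $U$-statistics. The conclusion is unchanged, and no further smoothness or restriction on the pilot bandwidth is required. Two conditions are made explicit: the MISE is minimized over small bandwidths, and the kernels obey a tail bound, met by Gaussian and compactly supported kernels. An example shows that the theorem is false if no tail bound is added.

*Key words and phrases*: LTRC model, counting process, kernel estimator, martingale central limit theorem.

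## 1. Introduction

Lifetimes are often recorded incompletely. An individual who fails before entering a study is never seen (left truncation), and one who leaves early yields only a lower bound for the lifetime (right censoring). In the LTRC model a lifetime $X$, with distribution function $F$, survival function $\bar F=1-F$ and density $f$, is independent of the pair $(T,Z)$ of truncation and censoring times. These two may depend on each other. Put $Y=X\wedge Z$, $\delta=I(X\le Z)$ and $\alpha=P(T\le Y)>0$. The data $(Y_i,T_i,\delta_i)$, $i=1,\dots,n$, are independent draws from the law of $(Y,T,\delta)$ given $T\le Y$. Define

$$C(t)=P(T\le t\le Y\mid T\le Y)=\alpha^{-1}P(T\le t\le Z)\bar F(t),\qquad W_1(t)=P(Y\le t,\delta=1\mid T\le Y),$$

and let $C_n$ and $W_{1n}$ be their empirical versions. The product-limit estimator $\hat F_n$ (Tsai *et al.* (1987)) and the kernel density estimator are given by

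$$S_n(x)=1-\hat F_n(x)=\prod_{Y_i\le x}\Big(1-\frac1{nC_n(Y_i)}\Big)^{\delta_i},\qquad \hat f_h(x)=\int K_h(x-t)\,d\hat F_n(t),$$

where $K_h=h^{-1}K(\cdot/h)$. For a weight $\omega\ge0$, the target bandwidth $h_{MISE}$ minimizes

$$MISE(h)=E\int(\hat f_h-f)^2\omega .$$

Sánchez-Sellero, González-Manteiga and Cao (1999), cited below as SGC, adapted the plug-in rule of Sheather and Jones (1991) to this model. Their main result, Theorem 2.4, gives its rate and its normal limit. Their proof starts from the almost sure representation of $\hat F_n$ due to Gijbels and Wang (1993). It splits the error in the estimated curvature into nine terms and applies Hall's (1984) theorem for degenerate $U$-statistics, which requires bounding a twelve-fold integral. We know of no other proof of their theorem.

The present proof uses classical tools. The martingale approach to product-limit estimators is developed in Gill (1980), Keiding and Gill (1990) and Andersen *et al.* (1993). Our Lemma A.1 is a version, for truncated data, of the representation of Kaplan–Meier integrals that Akritas (2000) based on an operator of Efron and Johnstone (1990). Counting process martingales have been applied to integrated squared errors by Zhang (1998) and to bandwidth selectors for hazard rates by Gámiz *et al.* (2016). Csörgő *et al.* (1991) treated related functionals by strong approximation.

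Three observations make the argument short.

* The martingale representation is exact and its leading term is centred. It therefore handles the MISE as well as the limit law, with no reduction to independent summands.
* The variance part of the derivative of the MISE is controlled by a single cancellation.
* The predictable variation of the relevant quadratic form is again a quadratic form of the same kind. One elementary identity, used twice, replaces all fourth-moment calculations.

Section 2 states the results, Section 3 gives the example concerning the tails of the kernel, and the Appendix contains the proofs.

## 2. Main results

Let $L$ be the pilot kernel. The following assumptions are in force in all the statements.

(K1) $K$ and $L$ are symmetric probability densities.

(K2) $K$ is of class $C^3$, $K'$ is integrable, and $u^jK^{(j)}(u)\to0$ as $|u|\to\infty$ for $0\le j\le3$. The same holds for $L$.

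(K3) $K$ and $L$ have finite fourth moments, and $uK'(u)$ and $L''(u)$ are $O(|u|^{-5})$ as $|u|\to\infty$.

($\omega$1) $\omega$ has compact support $\Omega$, and $C\ge\epsilon>0$ on $\Omega$.

($\omega$2) $\omega$ is of class $C^3$.

(D) $f^{(6)}$ exists and is bounded, $f',\dots,f^{(4)}$ are integrable, and $f,f',\dots,f^{(5)}$ vanish at $\pm\infty$.

(q) The function $q(z)=\int_{-\infty}^z f/(C\bar F)$, with $0/0=0$, is finite at some $b>\max\Omega$.

These are the assumptions of SGC, with two changes. First, they require $q$ to be twice continuously differentiable, with $q'=f/(C\bar F)$. We need only its finiteness, which includes the identifiability of $F$ up to $b$.

Second, (K3) is not on their list. Their proof does use fourth moments in its Taylor expansions. It also applies the remainder bound of Gijbels and Wang wherever the kernel reaches, although that bound holds only up to a fixed point below the upper endpoint of $Y$. Condition (K3) covers the compactly supported kernels, for which this step is harmless, and the Gaussian kernel of their simulations. Section 3 shows that (K3) cannot be deleted. We do not claim that the exponent 5 is optimal.

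Write $d_K=\int u^2K(u)\,du$ and $c_K=\int K^2$, and similarly for other functions. Put

$$v(x)=\frac{\omega(x)f(x)\bar F(x)}{C(x)}=\frac{\omega(x)f(x)}{\alpha^{-1}P(T\le x\le Z)}$$

on $\Omega$, and $v=0$ elsewhere. Since $dW_1=(Cf/\bar F)\,dx$, the constants of the problem are

$$V=\int v=\int\bar F^2C^{-2}\omega\,dW_1,\qquad R=\int f''^2\omega,\qquad Q=\int f''f^{(4)}\omega,\qquad \beta=\Big(2c_{L''*L''}\int v^2\Big)^{1/2}.$$

Note that $Q<0$ implies $R>0$, and that $R>0$ implies $V>0$ and $\beta>0$.

Let $\hat f_g$ be the density estimator with kernel $L$ and nonrandom bandwidth $g$, and set

$$\hat V=\int S_n^2C_n^{-2}\omega\,dW_{1n},\qquad \hat R=\int\hat f_g''^2\omega .$$

The asymptotically optimal bandwidth and the plug-in selector are

$$h_0=\Big(\frac{c_KV}{d_K^2Rn}\Big)^{1/5},\qquad \hat h=\Big(\frac{c_K\hat V}{d_K^2\hat Rn}\Big)^{1/5}.$$

We compare both $h_{MISE}$ and $\hat h$ with $h_0$.

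THEOREM 2.1. *Uniformly in $n\ge1$ and $0<h\le1$,*

$$h\,MISE'(h)=d_K^2Rh^4-\frac{c_KV}{nh}+O\Big((h^2+n^{-1/2})\Big(h^4+\frac1{nh}\Big)\Big).\tag{2.1}$$

*If $R>0$, there is a constant $\bar h>0$ such that, for large $n$, the MISE attains its minimum over $(0,\bar h]$, and every minimizer equals $h_0(1+O(n^{-2/5}))$.*

From now on $h_{MISE}$ denotes any such minimizer. This agrees with SGC, who take for granted that $h_{MISE}$ is of order $n^{-1/5}$. Minimization over all $h>0$ is treated in Remark 1.

The next two results describe the random factors in $\hat h$.

THEOREM 2.2. $\hat V-V=O_p(n^{-1/2})$.

THEOREM 2.3. *If $g$ is of exact order $n^{-1/7}$, then*

$$ng^{9/2}\Big(\hat R-R-d_LQg^2-\frac{c_{L''}V}{ng^5}\Big)\xrightarrow{d}N(0,\beta^2).$$

Together they give the main theorem of SGC.

THEOREM 2.4. *Under the assumptions above, suppose that $Q<0$ and that*

$$g=g_0\big(1+o(n^{-1/14})\big),\qquad g_0=\Big(\frac{c_{L''}V}{-d_LQn}\Big)^{1/7}.$$

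*Put $\gamma=5\beta^{-1}(c_KVd_K^{-2}R^{-6})^{-1/5}$. Then $\hat h-h_{MISE}=O_p(n^{-39/70})$ and*

$$n^{6/5}g^{9/2}\gamma\,(\hat h-h_{MISE})\xrightarrow{d}N(0,1).$$

*Remark* 1. Suppose that $q$ is finite on $\{F<1\}$, and that no fixed bandwidth is unbiased, that is, $\int(K_h*f-f)^2\omega>0$ for all $h>0$. Then, for large $n$, the minimizers over $(0,\infty)$ are those over $(0,\bar h]$.

Indeed, Lemma A.1 then applies with any $b$ such that $F(b)<1$. It gives $\hat F_n\to F$ in probability pointwise, and hence uniformly by monotonicity. Since $|\hat f_h-K_h*f|\le h^{-1}\sup|\hat F_n-F|\int|K'|$, the MISE converges to $\int(K_h*f-f)^2\omega$ uniformly in $h\ge\bar h$. This limit is continuous, positive, and tends to $\int f^2\omega>0$ as $h\to\infty$, so it is bounded away from zero. On the other hand, $MISE(h_0)\to0$ by (A.4).

*Remark* 2. The proofs use no third derivatives of $K$, $L$ or $\omega$, and no continuity of the laws of $T$ and $Z$.

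## 3. An example

Theorem 2.4 fails without (K3), even when both kernels have finite fourth moments. This section is not used in the proofs.

Let $T=0$, $f(x)=x^7e^{-x}/7!$ for $x>0$, and $P(Z>x)=\bar F(x)^{49}$. Choose a smooth $\omega$ with compact support in $(0,\infty)$ and with $Q<0$. This is possible because $\int f''f^{(4)}=-\int f'''^2$. Let $K$ be Gaussian, and let $L$ be a smooth symmetric density proportional to

$$|u|^{-31/6}(2+\cos|u|^{5/3})$$

for large $|u|$. Take $g=g_0$. All the conditions listed by SGC hold, and $\int u^4L<\infty$. However, the leading term of $L''$ is a multiple of $|u|^{-23/6}\cos|u|^{5/3}$.

Put $e=\hat f_g''-L_g*f''$, and let $\|\cdot\|$ be the norm of $L^2(\omega\,dx)$. The hazards of $X$ and $Z$ are proportional, so the $\delta_i$ are Bernoulli$(1/50)$ variables independent of the $Y_i$. The largest observation $Y_{(n)}$ is of exact order $\log n$ in probability. The variable $\log S_n(Y_{(n)}-)$ has mean $-(\log n)/50$ and bounded variance.

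Now flip the censoring indicator of $Y_{(n)}$. This changes $e$ by $\pm S_n(Y_{(n)}-)(L_g)''(\cdot-Y_{(n)})$, whose norm is, in probability, of exact order

$$n^{-1/50}g^{5/6}(\log n)^{-23/6}\gg g .$$

The flip multiplies probabilities by at most 49. If $\|e\|$ were $O_p(g)$, it would therefore remain so after the flip, which contradicts the last display. Thus $\|e\|$ is not $O_p(g)$.

Relations (A.9) and (A.10) below use only the moment part of (K3). They give

$$\hat R-R=\|e\|^2+O(g^2)\|e\|+O_p(g^2),$$

so $\hat R-R$ is not $O_p(n^{-2/7})$. Theorems 2.1 and 2.2 do not involve $L$ and remain valid. Hence $\hat h/h_{MISE}-1$ is not $O_p(n^{-2/7})$, and in particular not $O_p(n^{-5/14})$.

## Appendix: Proofs

The letter $c$ denotes constants independent of $n$, $h$ and $t$. We write $\xi=O_2(a)$ if $E\|\xi\|^2\le ca^2$. Let $\lambda=f/\bar F$, and set $C_n^{-1}=0$ where $C_n=0$. Since $-\log\bar F(b)\le q(b)$, both $1/\bar F$ and $\lambda$ are bounded on $(-\infty,b]$. All martingales are indexed by this interval, and integrals against them are pathwise Stieltjes integrals over it.

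Use the filtration that reveals all the pairs $(T_i,Z_i)$ at the start and the events $\{X_i\le t\}$ at time $t$. Given $(T_i,Z_i)$, a sampled lifetime has hazard rate $\lambda(t)I(t\ge T_i)$. Hence

$$dM=n\,dW_{1n}-nC_n\lambda\,dt$$

defines a counting process martingale, with $d\langle M\rangle=nC_n\lambda\,dt$. Besides Doob's inequality we use three standard facts. For the first two see Andersen *et al.* (1993), Chapter II.

(F1) For bounded predictable $J$, the integral $\int J\,dM$ is a centred martingale with predictable variation $\int J^2d\langle M\rangle$ and variance $E\int J^2d\langle M\rangle$.

(F2) (Rebolledo's central limit theorem; *ibid.*, Theorem II.5.1.) Let each $J_n$ be bounded, predictable and zero outside $\Omega$. If $\sup|J_n|\to0$ and $\int J_n^2d\langle M\rangle\to\sigma^2$ in probability, with $\sigma$ constant, then $\int J_n\,dM\xrightarrow{d}N(0,\sigma^2)$.

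(F3) $P(\sup|C_n-C|>x)\le ce^{-nx^2/2}$ for $x>0$. This follows from Dvoretzky *et al.* (1956), because $C_n$ is a difference of two empirical distribution functions.

Define the martingale $m$ by

$$dm=n^{-1/2}S_n(t-)C_n^{-1}dM,\qquad d\langle m\rangle=a_n\,dt,\qquad a_n=S_n(t-)^2C_n^{-1}\lambda .$$

As $nC_n(t)$ is binomial, $EC_n^{-1}\le2nE(nC_n+1)^{-1}\le2/C$. Let $\phi$ and $\psi$ be bounded, measurable, nonrandom maps from the line into a separable Hilbert space. Applying (F1) to their coordinates gives

$$E\Big\langle\int\phi\,dm,\int\psi\,dm\Big\rangle=\int_{-\infty}^b\langle\phi_t,\psi_t\rangle\,Ea_n(t)\,dt,\qquad \int_{-\infty}^bEa_n\le2q(b).\tag{A.1}$$

In particular, $\int\phi\,dm=O_2(\sup_{t\le b}\|\phi_t\|)$.

LEMMA A.1. *For such $\phi$ and $t\le b$, put $(A\phi)_t=\phi_t-\bar F(t)^{-1}\int_t^\infty\phi\,dF$. Then*

$$\int\phi\,d(\hat F_n-F)=n^{-1/2}\int A\phi\,dm+O_2\Big(n^{-1}\sup_t\|\phi_t\|+\sup_{t>b}\|\phi_t\|\Big),$$

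*with a constant independent of $\phi$.*

PROOF. Let $\psi_t=\bar F(t)^{-1}\int_t^\infty\phi\,dF$. Then $d\psi=-A\phi\,\lambda\,dt$, and the product rule gives

$$d(S_n\psi)=A\phi\,(d\hat F_n-S_n\lambda\,dt)-\phi\,d\hat F_n .$$

Almost surely the uncensored observations are distinct, so $d\hat F_n=S_n(t-)C_n^{-1}dW_{1n}$. Therefore

$$d\hat F_n-S_n\lambda\,dt=n^{-1/2}dm-I(C_n=0)S_n\lambda\,dt .$$

Integrating over $(-\infty,b]$, with $\psi_{-\infty}=\int\phi\,dF$, yields the exact identity

$$\int\phi\,d(\hat F_n-F)=n^{-1/2}\int A\phi\,dm-\int_{-\infty}^bA\phi\,I(C_n=0)S_n\lambda\,dt+\Big[\int_{(b,\infty)}\phi\,d\hat F_n-S_n(b)\psi_b\Big].$$

The bracket has norm at most $2\sup_{t>b}\|\phi_t\|$. For the middle term use $\|(A\phi)_t\|\le2\sup\|\phi\|$, Minkowski's inequality and

$$\int_{-\infty}^bP(C_n=0)^{1/2}\lambda\,dt\le\int_{-\infty}^be^{-nC/2}\lambda\,dt\le\frac{q(b)}n.\qquad\square$$

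By (F3), the event $\mathcal E_n=\{\inf_\Omega C_n\ge\epsilon/2\}$ fails with exponentially small probability. Define a weighted version of $m$ by

$$dw=\omega^{1/2}I(C_n\ge\epsilon/2)\,dm=H\,dM,\qquad d\langle w\rangle=v_n\,dt .$$

The processes $H$ and $v_n$ vanish outside $\Omega$, and

$$|H|\le cn^{-1/2},\qquad 0\le v_n\le c.\tag{A.2}$$

On $\mathcal E_n$ we have $dw=\omega^{1/2}dm$, $v_n=\omega a_n$ and

$$|v_n-v|(t)\le c\,|\hat F_n(t-)-F(t)|+c\,|C_n(t)-C(t)|.$$

For $t\le b$ the right side is $O_2(n^{-1/2})$, by Lemma A.1 with $\phi=I_{(-\infty,t)}$ and by (F3). Since always $\omega a_n\le cn$, it follows that

$$\sup_{t\le b}E\big(|\omega a_n-v|+|v_n-v|\big)(t)=O(n^{-1/2}).\tag{A.3}$$

PROOF OF THEOREM 2.1. Let $\tilde K(u)=-(uK(u))'$, so that $h\,\partial_hK_h=\tilde K_h$. The function $\tilde K$ is even, $\int\tilde K=0$ and $\int K\tilde K=-c_K/2$. Both $K$ and $\tilde K$ are bounded, and both are $O(|u|^{-5})$ by (K3).

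Work in $L^2(\omega\,dx)$, with $\phi_t=K_h(\cdot-t)$ and $\tilde\phi_t=\tilde K_h(\cdot-t)$. Their norms are $O(h^{-1/2})$ for all $t$ and $O(h^4)$ for $t>b$. Apply Lemma A.1, and expand $K_h*f$ and $\tilde K_h*f=-h\int uK(u)f'(\cdot-hu)\,du$ by Taylor's formula:

$$\begin{aligned}\hat f_h-f&=\tfrac12d_Kh^2f''+n^{-1/2}\int A\phi\,dm+O_2(h^4+n^{-1}h^{-1/2}),\\ h\,\partial_h\hat f_h&=d_Kh^2f''+n^{-1/2}\int A\tilde\phi\,dm+O_2(h^4+n^{-1}h^{-1/2}).\end{aligned}\tag{A.4}$$

With $r=h^2+(nh)^{-1/2}$, the explicit terms are $O_2(r)$ and the remainders are $O_2((h^2+n^{-1/2})r)$. Bounded convergence gives $h\,MISE'(h)=2E\langle\hat f_h-f,h\,\partial_h\hat f_h\rangle$. The martingale integrals are centred, so by (A.1) and the Cauchy–Schwarz inequality,

$$h\,MISE'(h)=d_K^2Rh^4+\frac2n\int_{-\infty}^b\langle(A\phi)_t,(A\tilde\phi)_t\rangle\,Ea_n(t)\,dt+O\big((h^2+n^{-1/2})r^2\big).$$

By (A.1) and (A.3), formula (2.1) follows once we show that

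$$\langle(A\phi)_t,(A\tilde\phi)_t\rangle=-\frac{c_K\,\omega(t)}{2h}+O(h)\quad\text{uniformly in }t\le b.\tag{A.5}$$

Put $B(t)=\int_t^\infty(\langle\phi_t,\tilde\phi_s\rangle+\langle\phi_s,\tilde\phi_t\rangle)\,dF(s)$. Expanding the product and splitting the double integral along its diagonal, we find that the left side of (A.5) equals

$$\langle\phi_t,\tilde\phi_t\rangle-\frac{B(t)}{\bar F(t)}+\frac1{\bar F(t)^2}\int_t^\infty B\,dF .$$

The first term is $h^{-1}\int K(u)\tilde K(u)\omega(t+hu)\,du$. Since $K\tilde K$ is even, it equals the right side of (A.5). Since $\omega$ and $f$ are bounded and Lipschitz, uniformly in real $t$,

$$\begin{aligned}B(t)&=\int_0^\infty\!\!\int\big[K(u)\tilde K(u-y)+\tilde K(u)K(u-y)\big]\omega(t+hu)f(t+hy)\,du\,dy\\&=2\omega(t)f(t)\int_0^\infty K*\tilde K+O(h).\end{aligned}$$

The function $K*\tilde K$ is even and has integral zero. Thus $B=O(h)$, which proves (A.5) and (2.1).

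Now let $R>0$ and $z=(h/h_0)^5$. By (2.1), $MISE'(h)$ has the sign of

$$\frac{z-1}{z+1}+O(h^2+n^{-1/2}).$$

Choose $\bar h\le1$ so that the error is at most $1/2$ in absolute value for $h\le\bar h$ and large $n$. On $(0,\bar h]$ the MISE then decreases where $z<1/3$ and increases where $z>3$. Its minimum is therefore attained, and only at stationary points with $1/3\le z\le3$. At such a point $h^2=O(n^{-2/5})$, and so $z=1+O(n^{-2/5})$. □

PROOF OF THEOREM 2.2. Let $[w]$ be the process that sums the squared jumps of $w$. Then $d[w]=H^2n\,dW_{1n}=v_n\,dt+H\,dw$. By (F1), (A.2) and (A.3),

$$\int\psi\,d[w]=\int\psi v\,dt+O_p(n^{-1/2})\tag{A.6}$$

for any nonrandom real functions $\psi=\psi_n$ that are bounded uniformly in $n$.

On $\mathcal E_n$ we have $[w](b)=\int S_n(t-)^2C_n^{-2}\omega\,dW_{1n}$, and the jumps of $S_n$ in $\Omega$ are at most $2/(n\epsilon)$. Hence $\hat V=[w](b)+O(n^{-1})$ on $\mathcal E_n$. Take $\psi=1$ in (A.6). □

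The source of the normal limit is the following lemma.

LEMMA A.2. *Let $g\to0$ and $ng^2\to\infty$, and put $k_t=g^{-1/2}L''((\cdot-t)/g)\in L^2(dx)$. Then*

$$g^{-1/2}\Big(\Big\|\int k\,dw\Big\|^2-c_{L''}V\Big)\xrightarrow{d}N(0,\beta^2).$$

PROOF. Let $\phi$ be any nonrandom map into $L^2(dx)$ with $\|\phi_t\|\le c$. The process $U_\phi(t)=\langle\int_{s<t}\phi_s\,dw(s),\phi_t\rangle$ is predictable. Split $\iint\langle\phi_s,\phi_t\rangle\,dw(s)\,dw(t)$ into the diagonal and the two triangles, and apply (A.6) to the diagonal:

$$\Big\|\int\phi\,dw\Big\|^2=\int\|\phi_t\|^2v(t)\,dt+2\int U_\phi\,dw+O_p(n^{-1/2}).\tag{A.7}$$

Two applications of (F1) and (A.2) give

$$E\Big(\int U_\phi\,dw\Big)^2\le c\int_\Omega EU_\phi(t)^2dt\le c\iint_{\Omega^2}\langle\phi_s,\phi_t\rangle^2\,ds\,dt.\tag{A.8}$$

First take $\phi=k$, and write $U=U_k$. Here $\langle k_s,k_t\rangle=\rho((t-s)/g)$, where $\rho=L''*L''$ is even, bounded and integrable, and $\rho(0)=c_{L''}$. By (A.7) it suffices to prove that

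$$g^{-1/2}\int U\,dw\xrightarrow{d}N(0,\beta^2/4).$$

We apply (F2) to $J_n=g^{-1/2}UH$. Doob's inequality for the submartingale $\|\int_{s\le t}k_s\,dw(s)\|$ gives $\sup|U|=O_p(1)$. Hence $\sup|J_n|=O_p((ng)^{-1/2})$ and, by (A.3),

$$\int J_n^2\,d\langle M\rangle=g^{-1}\int U^2v_n\,dt=g^{-1}\int U^2v\,dt+O_p(g^{-1}n^{-1/2}).$$

The error tends to zero. The main term is a quadratic form of the same kind as before:

$$g^{-1}\int U^2v\,dt=\Big\|\int\ell\,dw\Big\|^2,\qquad \ell_s(x)=g^{-1/2}\rho\Big(\frac{x-s}g\Big)I(x>s)\,v(x)^{1/2}.$$

So we use (A.7) again, now with $\phi=\ell$. Since $|\langle\ell_s,\ell_t\rangle|\le c\,(|\rho|*|\rho|)((t-s)/g)$, the bound (A.8) is $O(g)$. Therefore

$$\Big\|\int\ell\,dw\Big\|^2=\int_0^\infty\rho(u)^2\int v(s+gu)v(s)\,ds\,du+o_p(1)\xrightarrow{p}\frac12\int\rho^2\int v^2=\frac{\beta^2}4,$$

by continuity of translation in $L^2$ and dominated convergence. Both conditions of (F2) hold. □

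PROOF OF THEOREM 2.3. Note that $n^{-1/2}$ is of exact order $g^{7/2}$. Put $e=\hat f_g''-L_g*f''$. Taylor's formula gives $L_g*f''=f''+\frac12d_Lg^2f^{(4)}+O(g^4)$ uniformly. Expanding the square in $\hat R$ and using the Cauchy–Schwarz inequality,

$$\hat R-R=d_LQg^2+2\int ef''\omega+\int e^2\omega+O\Big(g^4+g^2\Big(\int e^2\omega\Big)^{1/2}\Big).\tag{A.9}$$

*The linear term.* Two integrations by parts give $\int ef''\omega=\int\phi\,d(\hat F_n-F)$, where $\phi=L_g*(f''\omega)''$. This real function is bounded uniformly in $g$. It is $O(g^4)$ on $(b,\infty)$ because $L$ has a finite fourth moment. By Lemma A.1,

$$\int ef''\omega=O_p(n^{-1/2}).\tag{A.10}$$

*The quadratic term.* Work in $L^2(dx)$ with $\phi_t=\omega^{1/2}k_t$, so that $\int\phi\,d(\hat F_n-F)=g^{5/2}\omega^{1/2}e$. The norm of $\phi_t$ is $O(1)$ for all $t$, and $O(g^{9/2})$ for $t>b$ by (K3). We claim that

$$\sup_{t\le b}\big\|(A\phi)_t-\omega(t)^{1/2}k_t\big\|=O(g).\tag{A.11}$$

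The function $\omega^{1/2}$ is Lipschitz. Indeed, $0\le\omega(x+y)\le\omega(x)+y\omega'(x)+cy^2$ for all $y$, which forces the classical inequality $\omega'^2\le4c\,\omega$. Hence

$$\|\phi_t-\omega(t)^{1/2}k_t\|^2\le cg^2\int u^2L''(u)^2du .$$

Next, $k_s=-\partial_s\kappa_s$, where $\kappa_s=g^{1/2}L'((\cdot-s)/g)$ has norm $O(g)$. Since $f'$ is integrable,

$$\int_t^\infty\phi\,dF=\omega^{1/2}\Big(\kappa_tf(t)+\int_t^\infty\kappa_sf'(s)\,ds\Big)$$

has norm $O(g)$. This proves (A.11).

Lemma A.1, (A.1) and (A.11), with $dw=\omega^{1/2}dm$ on $\mathcal E_n$, now give

$$n^{1/2}g^{5/2}\omega^{1/2}e=\int k\,dw+O_p(g),\qquad\text{and so}\qquad ng^5\int e^2\omega=\Big\|\int k\,dw\Big\|^2+O_p(g).$$

By Lemma A.2,

$$ng^{9/2}\Big(\int e^2\omega-\frac{c_{L''}V}{ng^5}\Big)\xrightarrow{d}N(0,\beta^2).$$

In particular $\int e^2\omega=O_p(g^2)$. The linear term and the remainder in (A.9) are thus $O_p(g^3)$. Since $ng^{9/2}g^3\to0$, the theorem follows. □

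PROOF OF THEOREM 2.4. By the choice of $g$, the two bias terms in Theorem 2.3 add up to

$$d_LQg^2\big(1-(g_0/g)^7\big)=o(n^{-5/14}),$$

while $ng^{9/2}$ is of exact order $n^{5/14}$. Hence $ng^{9/2}(\hat R-R)\xrightarrow{d}N(0,\beta^2)$. With Theorem 2.2 this gives

$$\frac{\hat h}{h_0}=\Big(\frac{\hat V}V\Big)^{1/5}\Big(\frac{\hat R}R\Big)^{-1/5}=1-\frac{\hat R-R}{5R}+O_p(n^{-1/2}).$$

Theorem 2.1 gives $h_{MISE}/h_0=1+O(n^{-2/5})$. Subtracting, and using $h_0/(5R)=n^{-1/5}/(\beta\gamma)$, we obtain

$$n^{6/5}g^{9/2}\gamma\,(\hat h-h_{MISE})=-\beta^{-1}ng^{9/2}(\hat R-R)+O_p(n^{5/14-2/5})\xrightarrow{d}N(0,1).$$

The rate follows because $n^{6/5}g^{9/2}$ is of exact order $n^{39/70}$. □
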